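\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{standing}{Standing assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title[Exact dimension in polynomial variational inequalities]{An exact rank formula for the dimension in polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We express the dimension of the solution set of a polynomial variational inequality exactly through ranks of Jacobian matrices, with no constraint qualification. Repeated deflation of the Karush--Kuhn--Tucker maps gives a nonincreasing sequence of upper bounds, whose first term refines a rank bound of Hieu. For data of degree at most $d$ in $n$ variables, the bound of order $(16d)^n$ equals the dimension, whatever the number of constraints, and order $d^n$ can be necessary. A necessary and sufficient condition for finiteness follows. For complementarity problems with a globally monotone operator, order $d$ is enough. We also show that the operators of degree at most $d$ with a solution set of dimension at least $k$ have codimension at least $k\binom{d+k}{k}$, with equality for complementarity problems.
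\end{abstract}

\maketitle

\section{Introduction}

Let $F:\R^n\to\R^n$ be a polynomial map, and let $K\subset\R^n$ be a nonempty set given by finitely many convex polynomial inequalities and affine equations. The associated \emph{polynomial variational inequality} is the problem
\begin{equation}\label{VI}
\text{find } x\in K \ \text{ such that } \ \langle F(x),y-x\rangle\geq 0 \quad \forall y\in K.
\end{equation}
Its solution set $\Sol(K,F)$ is semialgebraic. Assuming the Abadie constraint qualification (ACQ), Hieu \cite[Theorem 3.3]{Hieu} proved that $\dim(\Sol(K,F))$ is at most the largest corank of the Jacobian matrices of the Karush--Kuhn--Tucker (KKT) maps at their zeros; see \eqref{Hieu} below. In particular, there are finitely many solutions if these matrices are nonsingular. The bound can equal $n$ for a problem with one solution, and it can fail without the ACQ (Example~\ref{ex:1}).

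Our main result, Theorem~\ref{thm:main}, removes the constraint qualification and turns the inequality into an equality. We append to each KKT map suitable minors of its Jacobian matrix and repeat this operation. The resulting coranks give upper bounds $D_1\geq D_2\geq\cdots$, and under the ACQ the first one is at most the rank bound of \cite{Hieu}. If the data have degree at most $d$, then
\begin{equation}\label{intro}
\dim(\Sol(K,F))=D_t\qquad\text{for all } t\geq(16d)^n.
\end{equation}
Thus finiteness of the solution set is \emph{equivalent} to a rank condition. The threshold in \eqref{intro} cannot be lowered below $d^n$ (Example~\ref{ex:chain}), so its order of growth in $d$ is optimal for every $n$. We do not determine the best constant. The formula is structural, and we do not claim that it gives a faster algorithm.

The operation just described is the Jacobian extension of Thom and Boardman \cite{Boardman}, studied as \emph{deflation} by Hauenstein and Wampler \cite{HW}. The closest earlier statement known to us is in \cite[Section 4.2]{BHL}: the \emph{limit} of the coranks at a real zero is a lower bound for the local real dimension, and it is sharp at suitable smooth points. That statement does not say how many steps are needed. Bounds on the number of deflation steps are known for zeros that are isolated over $\C$ \cite{DZ,LVZ}. In the real dimension algorithm of \cite{HHS}, this number enters the estimates as a parameter. Second-order tests for local dimension are studied in \cite{BS}. The new ingredient here is Lemma~\ref{lem:lower}: after an explicit, singly exponential number of steps, the corank at a real zero is at most the local real dimension. This holds whatever the complex dimension is, and whether or not the coranks have reached their limit.

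Finiteness of the solution set is known for generic data \cite{HIST,NSTZ,PN} and has been studied for structured complementarity problems \cite{SV}. Theorem~\ref{thm:codim} quantifies genericity for every fixed $K$. Among operators of degree at most $d$, those with $\dim(\Sol(K,F))\geq k$ have codimension at least $k\binom{d+k}{k}$. Moreover, the bound of order $t\leq d$ already certifies finiteness outside a set of codimension $t$. For complementarity problems, the first of these codimension bounds is attained, and the threshold in \eqref{intro} drops to $(2d-1)^n/2$ for suitably reduced maps (Corollary~\ref{cor:pcp}). It drops to $d$ if $F$ is monotone on $\R^n$ (Theorem~\ref{thm:mono}).

Section~\ref{sec:2} fixes the notation and the background. The dimension formula is proved in Section~\ref{sec:3}, and Section~\ref{sec:4} treats complementarity problems.

\section{Preliminaries}\label{sec:2}

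\subsection{Semialgebraic sets and dimension}

We write $J_P$ for the Jacobian matrix of a map $P$, and $[m]=\{1,\dots,m\}$. The dimension of the empty set and a maximum over the empty set are $-\infty$. For a point $z$ of a semialgebraic set $S$, the local dimension $\dim_z(S)$ is the dimension of the intersection of $S$ with a sufficiently small open ball centered at $z$. A \emph{Nash} map is an analytic semialgebraic map. We need the following standard facts about semialgebraic sets and maps; see \cite[Chapters 2, 8, 9]{BCR} and \cite[Chapters 4, 6]{vdD}.
\begin{itemize}
\item[(S1)] The dimension of a finite union is the largest dimension of its members. Injective maps preserve dimension. A set is finite exactly when its dimension is at most $0$.
\item[(S2)] A set of dimension at least $k\geq0$ contains the image of a Nash embedding of $(-1,1)^k$.
\item[(S3)] For a map $G$ and $e\geq0$, the set $Y_e=\{y:\dim(G^{-1}(y))=e\}$ is semialgebraic, and $\dim(G^{-1}(Y_e))=\dim(Y_e)+e$.
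\item[(S4)] A semialgebraic family of nonempty sets has a semialgebraic selection. If $w:(0,\varepsilon)\to\R^N$ is bounded and semialgebraic, there is an integer $b\geq1$ such that $w(\tau^b)$ is a convergent power series in $\tau$ for small $\tau>0$.
\end{itemize}
By the refined B\'ezout theorem \cite[Example 12.3.1]{Fulton}, a linear section of an irreducible complex projective variety $X$ has at most $\deg X$ irreducible components. Taking for $X$ the image of $\mathbb{P}^c\times\mathbb{P}^p$ under the embedding by forms of bidegree $(e,2)$, where $e\geq1$, we obtain:
\begin{itemize}
\item[(B)] The common zero set of polynomials in $(y,u)\in\C^c\times\C^p$ of degree at most $e$ in $y$ and at most $2$ in $u$ has at most $2^p\binom{c+p}{p}e^c$ irreducible components.
\end{itemize}

\subsection{Polynomial variational inequalities}

\begin{standing}
The set
$$K=\{x\in\R^n: g_i(x)\leq0\ (i\in[m]),\ h_j(x)=0\ (j\in[\ell])\}$$
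is nonempty, the $g_i$ are convex polynomials, and the $h_j$ are affine.
\end{standing}

For $\alpha\subset[m]$, the \emph{pseudo-face} $K_\alpha$ consists of the points $x\in K$ with $\{i:g_i(x)=0\}=\alpha$. These sets partition $K$. We put $g_\alpha=(g_i)_{i\in\alpha}$ and write $\nabla g_\alpha=J_{g_\alpha}^T$, and similarly for other maps. The KKT map used in \cite{Hieu} is
$$\Phi_\alpha(x,\lambda_\alpha,\mu)=\big(F(x)+\nabla g_\alpha(x)\lambda_\alpha+\nabla h(x)\mu,\ g_\alpha(x),\ h(x)\big).$$
It has $N_\alpha=n+|\alpha|+\ell$ variables. Let $r_\alpha$ be the least rank of $J_{\Phi_\alpha}$ on $\Phi_\alpha^{-1}(0)$, with $r_\alpha=+\infty$ if this set is empty. The ACQ requires the tangent cone and the linearization cone of $K$ to agree at every point of $K$. Under this condition, \cite[Theorem 3.3]{Hieu} states that
\begin{equation}\label{Hieu}
\dim(\Sol(K,F)\cap K_\alpha)\leq\min\{\dim(K_\alpha),\ N_\alpha-r_\alpha\}.
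\end{equation}

To dispense with the ACQ, we fix an affine map $\bar h:\R^n\to\R^{\bar\ell}$, whose components have linearly independent gradients, in one of two ways:
\begin{itemize}
\item[(H1)] $\bar h^{-1}(0)$ is the affine hull $\aff K$. This choice is always allowed.
\item[(H2)] $\bar h$ is a maximal subfamily of $h$ with linearly independent gradients. This choice is allowed if the ACQ holds.
\end{itemize}
The next lemma rests on a classical observation on analytic convex constraints; compare \cite{Rock71} and the facial reduction of \cite{BW}.

\begin{lemma}\label{lem:kkt}
A point $x\in K_\alpha$ solves \eqref{VI} if and only if there are $\beta\subset\alpha$, $\lambda_\beta>0$, and $\mu\in\R^{\bar\ell}$ such that
\begin{equation}\label{KKT}
F(x)+\nabla g_\beta(x)\lambda_\beta+\nabla\bar h(x)\mu=0
\end{equation}
and the columns of $[\nabla g_\beta(x)\ \ \nabla\bar h(x)]$ are linearly independent.
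\end{lemma}

\begin{proof}
For $y\in K$ and $i\in\alpha$ we have $\langle\nabla g_i(x),y-x\rangle\leq g_i(y)\leq0$, and $\nabla\bar h(x)^T(y-x)=0$. Hence \eqref{KKT} implies that $x$ is a solution.

Conversely, let $x$ be a solution, so that $x$ minimizes $\langle F(x),\cdot\rangle$ on $K$. In case (H2), there are $\beta\subset\alpha$, $\lambda_\beta>0$, and $\mu$ satisfying \eqref{KKT} by \cite[Proposition 1.3.4]{FP}. In case (H1), take $x^\circ$ in the relative interior of $K$ and put $E=\{i:g_i(x^\circ)=0\}$. For $i\in E$, the convex function $g_i$ attains its maximum over $K$ at $x^\circ$, so it vanishes on $K$. Being a polynomial, it vanishes on $\aff K$. Therefore
$$K=\{y:\bar h(y)=0,\ g_i(y)\leq0\ (i\notin E)\},$$
and $x^\circ$ is a Slater point for this description. The multipliers now exist by \cite[Theorems 28.2 and 28.3]{Rock70}.

In both cases choose $\beta$ minimal. A nontrivial linear relation among the columns would involve some $\nabla g_i(x)$, $i\in\beta$. Adding a suitable multiple of it to \eqref{KKT} would make one $\lambda_i$ zero and keep the others nonnegative, contrary to minimality.
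\end{proof}

\section{Exact formulas for dimensions}\label{sec:3}

We first study the real zero set of an arbitrary polynomial map $P$ on $\R^N$. Let $P(z)=0$. Following \cite{Boardman,HW}, put $P_z^{[1]}=P$. If the Jacobian matrix of $P_z^{[j]}$ has rank $\rho_j$ at $z$, let $P_z^{[j+1]}$ consist of the components of $P_z^{[j]}$ and all minors of order $\rho_j+1$, if any, of that polynomial matrix. All these maps vanish at $z$, and $\rho_1\leq\rho_2\leq\cdots$. The \emph{corank of order $t$} is
$$\delta_t(P,z):=N-\rho_t\qquad(t\geq1).$$
For $t=1$, the following lemma is \cite[Lemma 3.1]{Hieu}.

\begin{lemma}\label{lem:upper}
If $W\subset P^{-1}(0)$ is semialgebraic, then $\dim(W)\leq\max_{z\in W}\delta_t(P,z)$ for every $t\geq1$.
\end{lemma}

\begin{proof}
Assume $W\neq\emptyset$. By (S2), $W$ contains a manifold $M_1$ of dimension $\dim(W)$. We construct nonempty open subsets $M_j$ of $M_1$ such that $P_z^{[j]}$ is the same map $Q_j$ for all $z\in M_j$. For $j=1$ take $Q_1=P$. Given $M_j$, let $M_{j+1}$ be the set on which $\rank J_{Q_j}$ takes its largest value over $M_j$. This set is nonempty and open, and the same minors are appended at all its points.

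Now $Q_t(z)=P_z^{[t]}(z)=0$ for every $z\in M_t$. Hence the tangent space of $M_t$ at such a point lies in $\ker J_{Q_t}(z)$, which has dimension $\delta_t(P,z)$.
\end{proof}

The reverse inequality takes three lemmas. The first shows that a large corank produces a real manifold of approximate zeros.

\begin{lemma}\label{lem:germ}
If $\delta_t(P,z)\geq k\geq1$, there is an analytic map $\gamma$ from a neighborhood of $0\in\R^k$ to $\R^N$ such that $\gamma(0)=z$, $J_\gamma(0)$ is injective, and
$$P(\gamma(s))=O(\|s\|^{t+1}).$$
\end{lemma}

\begin{proof}
We may assume $k=\delta_t(P,z)$, since $\gamma$ can be restricted to a subspace. By successive extension of bases, choose polynomials $f_1,\dots,f_{\rho_t}$ with independent gradients at $z$ such that $f_1,\dots,f_{\rho_j}$ are components of $P_z^{[j]}$ for every $j\leq t$. Near $z$, their common zero set is an analytic manifold of dimension $k$. Let $\gamma$ be a local parametrization of it with $\gamma(0)=z$. We prove, for $j=t+1,t,\dots,1$, that
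\begin{equation}\label{desc}
f(\gamma(s))=O(\|s\|^{t+2-j})\quad\text{for every component $f$ of } P_z^{[j]}.
\end{equation}
The case $j=1$ is the assertion, and the case $j=t+1$ holds because $f(z)=0$.

Suppose that \eqref{desc} holds for $j+1$. Let $f$ be a component of $P_z^{[j]}$ and put $\rho=\rho_j$. Choose $\rho$ coordinates for which the corresponding minor $\Delta$ of $J_{(f_1,\dots,f_\rho)}$ is nonzero at $z$, with $\Delta=1$ if $\rho=0$. Near $z$ there are analytic functions $\varphi_i$ such that
$$V:=\nabla f-\sum_{i=1}^\rho\varphi_i\nabla f_i$$
vanishes in the chosen coordinates. By the Schur complement formula, every other entry of $V$ is, up to sign, a minor of order $\rho+1$ of $J_{(f_1,\dots,f_\rho,f)}$ divided by $\Delta$. Such a minor is zero or, up to sign, a component of $P_z^{[j+1]}$. Thus $V(\gamma(s))=O(\|s\|^{t+1-j})$. Since $f_i\circ\gamma=0$ for all $i$,
$$\nabla(f\circ\gamma)(s)=J_\gamma(s)^TV(\gamma(s))=O(\|s\|^{t+1-j}).$$
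As $f(\gamma(0))=0$, integration along the segment from $0$ to $s$ gives \eqref{desc}.
\end{proof}

The second lemma limits the order of vanishing at an isolated real zero. For $p=0$ it is a form of Gwo\'zdziewicz's estimate \cite{Gw}; see also \cite{Kollar}. We adapt his polar curve method to two groups of variables, so that the multipliers will not enter the exponent of $d$.

\begin{lemma}\label{lem:growth}
Let $f\geq0$ be a polynomial in $(y,u)\in\R^c\times\R^p$ with an isolated zero at the origin. Suppose that its first partial derivatives have degree at most $e\geq1$ in $y$ and at most $2$ in $u$. Let $\gamma$ be a continuous curve with $\gamma(0)=0$ and $y_1(\gamma(s))=s$. If $f(\gamma(s))=O(|s|^\nu)$ with $\nu>1$, then
$$\nu-1\leq2^p\binom{c+p}{p}e^c.$$
\end{lemma}

\begin{proof}
\emph{Step 1: a curve of minimizers.} Take a closed ball about the origin that contains no other zero of $f$. For small $s>0$, let $w(s)$ minimize $f$ on the section $y_1=s$ of the ball. By (S4) we may take $w$ semialgebraic. We have $0<f(w(s))\leq f(\gamma(s))$. So every limit point of $w(s)$ as $s\to0$ is a zero of $f$, and $w(s)\to0$. Hence $w(s)$ is interior to the ball for small $s$, and all first partial derivatives of $f$ except $\partial_1f:=\partial f/\partial y_1$ vanish there.

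By (S4), $\zeta(\tau)=w(\tau^b)$ extends holomorphically to a disc about $0$ for some $b\geq1$. On this disc $y_1(\zeta(\tau))=\tau^b$, and the same derivatives vanish along $\zeta$. Write
$$f(\zeta(\tau))=\kappa\tau^a(1+O(\tau)),\qquad\kappa>0,\qquad\theta:=a/b\geq\nu>1.$$
The chain rule gives $\partial_1f(\zeta(\tau))=\kappa\theta\tau^{a-b}(1+O(\tau))$. Thus there is a holomorphic coordinate $\sigma=\tau(1+O(\tau))$ in which $\partial_1f(\zeta)=\kappa\theta\sigma^{a-b}$.

\emph{Step 2: counting critical values.} Let $r>0$ be small and put $\varepsilon=\kappa\theta r^{a-b}$. For each $\omega\in\C$ with $\omega^{a-b}=1$, the point of $\zeta$ with $\sigma=\omega r$ is a complex critical point of $f-\varepsilon y_1$. Since $\omega^a=\omega^b$, its critical value is
$$\kappa(1-\theta)\omega^br^a+O(r^{a+1}).$$
The number $\omega^b$ takes $(a-b)/\gcd(a,b)\geq\theta-1$ values. So for small $r$, the polynomial $f-\varepsilon y_1$ has at least $\theta-1\geq\nu-1$ distinct critical values. A complex polynomial is constant on each irreducible component of its critical set, and (B) bounds the number of these components.
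\end{proof}

We now consider maps that are affine in some of the variables:
\begin{equation}\label{AB}
P(x,u)=A(x)+B(x)u,\qquad(x,u)\in\R^n\times\R^p.
\end{equation}
The case $p=0$ is allowed. Let $\gamma=(\xi,\eta)$ be analytic with $P(\gamma(s))=O(\|s\|^2)$. Then
\begin{equation}\label{imm}
J_\gamma(0)\text{ and }B(\xi(0))\text{ injective}\quad\Longrightarrow\quad J_\xi(0)\text{ injective}.
\end{equation}
Indeed, $J_\xi(0)v=0$ gives $B(\xi(0))J_\eta(0)v=0$ by the chain rule, and hence $J_\gamma(0)v=0$.

\begin{lemma}\label{lem:lower}
Let $P$ have the form \eqref{AB}, with $\deg A\leq d$, $\deg B\leq d-1$, and $d\geq1$. Let $z=(x_0,u_0)$ be a point of $Z=P^{-1}(0)$ with $B(x_0)$ injective. If
\begin{equation}\label{thr}
2t\geq2^p\binom{n+p}{p}(2d-1)^n,
\end{equation}
then $\delta_t(P,z)\leq\dim_z(Z)$.
\end{lemma}

\begin{proof}
Put $k=\dim_z(Z)$ and suppose that $\delta_t(P,z)\geq k+1$. Lemma~\ref{lem:germ} gives a map $\gamma=(\xi,\eta)$ of $k+1$ variables with $P(\gamma(s))=O(\|s\|^{t+1})$. By \eqref{imm}, $J_\xi(0)$ is injective, so $c:=n-k\geq1$.

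\emph{Step 1: a section in which $z$ is isolated.} We find $L\in\R^{k\times n}$ such that $LJ_\xi(0)$ has rank $k$ and $z$ is isolated in $Z\cap\{L(x-x_0)=0\}$. For $k=0$ the empty matrix works. For $k\geq1$, take an open ball $U$ about $z$ with $\dim(Z\cap U)=k$, and put
$$\Gamma=\{(x,u,L):(x,u)\in(Z\cap U)\setminus\{z\},\ L(x-x_0)=0\}.$$
Since $B(x_0)$ is injective, $x\neq x_0$ on $Z\setminus\{z\}$. Each $(x,u)$ therefore imposes $k$ independent linear conditions on $L$, and (S3) gives $\dim(\Gamma)\leq k+(kn-k)=kn$. By (S3) again, the matrices $L$ over which $\Gamma$ has an infinite fiber form a set of dimension less than $kn$. The matrices with $\rank(LJ_\xi(0))=k$ form a nonempty open set, so one of them has a finite fiber, as required.

\emph{Step 2: the order along a curve.} Take affine coordinates $y\in\R^c$ on $x_0+\ker L$, centered at $x_0$, and translate $u_0$ to $0$. The restriction $f(y,u)$ of $\|P\|^2$ has an isolated zero at the origin. Its first partial derivatives have degree at most $2d-1$ in $y$ and at most $2$ in $u$. For the derivatives in $u$, this follows from $\nabla_uf=2B^TP$.

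By the implicit function theorem, the equation $L(\xi(s)-x_0)=0$ defines a regular analytic curve through $0\in\R^{k+1}$. Its image under $\gamma$ lies in the section, and the $y$-part of its initial velocity is nonzero because $J_\xi(0)$ is injective. After renumbering, we may use $y_1$ as the parameter of this curve. Along it, $f=O(|y_1|^{2t+2})$. Lemma~\ref{lem:growth} yields
$$2t+1\leq2^p\binom{c+p}{p}(2d-1)^c,$$
which contradicts \eqref{thr} because $c\leq n$.
\end{proof}

We return to problem \eqref{VI}. For $\beta\subset\alpha\subset[m]$, define
$$\Phi_{\alpha,\beta}(x,\lambda_\beta,\mu)=\big(F(x)+\nabla g_\beta(x)\lambda_\beta+\nabla\bar h(x)\mu,\ g_\alpha(x),\ \bar h(x)\big).$$
Let $W_{\alpha,\beta}$ be the set of zeros of this map at which
\begin{equation}\label{open}
\lambda_\beta>0,\qquad g_i(x)<0\ \ (i\notin\alpha),\qquad[\nabla g_\beta(x)\ \ \nabla\bar h(x)]\ \text{ is injective}.
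\end{equation}
The \emph{bounds of order $t$} are
$$D_t(\alpha):=\max\{\delta_t(\Phi_{\alpha,\beta},z):\beta\subset\alpha,\ z\in W_{\alpha,\beta}\},\qquad D_t:=\max_{\alpha\subset[m]}D_t(\alpha).$$

\begin{theorem}\label{thm:main}
Let $F$ and all $g_i$ have degree at most $d\geq1$, and put $T=(16d)^n$.
\begin{enumerate}
\item[\rm(a)] For every $\alpha\subset[m]$ and $t\geq1$,
$$\dim(\Sol(K,F)\cap K_\alpha)\leq D_{t+1}(\alpha)\leq D_t(\alpha).$$
If the ACQ holds and $\bar h$ is chosen by {\rm(H2)}, then $D_1(\alpha)\leq N_\alpha-r_\alpha$.
\item[\rm(b)] For every $\alpha\subset[m]$ and $t\geq T$,
$$\dim(\Sol(K,F)\cap K_\alpha)=D_t(\alpha),\qquad\dim(\Sol(K,F))=D_t.$$
\item[\rm(c)] The set $\Sol(K,F)$ is finite if and only if, for all $\beta\subset\alpha\subset[m]$ and $z\in W_{\alpha,\beta}$, the Jacobian matrix of $(\Phi_{\alpha,\beta})_z^{[T]}$ has full column rank at $z$.
\end{enumerate}
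\end{theorem}

Since the term $\dim(K_\alpha)$ in \eqref{Hieu} is a trivial bound, part (a) already contains \eqref{Hieu}.

\begin{proof}
By Lemma~\ref{lem:kkt}, $\Sol(K,F)\cap K_\alpha$ is the union over $\beta\subset\alpha$ of the projections of $W_{\alpha,\beta}$ to $\R^n$. Each projection is injective by the last condition in \eqref{open}. Hence (S1) gives
\begin{equation}\label{pieces}
\dim(\Sol(K,F)\cap K_\alpha)=\max_{\beta\subset\alpha}\dim(W_{\alpha,\beta}).
\end{equation}

(a) The two inequalities follow from \eqref{pieces}, Lemma~\ref{lem:upper}, and $\delta_{t+1}\leq\delta_t$. Assume (H2), and let $\iota$ be the linear injection that extends $(x,\lambda_\beta,\mu)$ to a point of $\R^{N_\alpha}$ by setting the missing multipliers to zero. As $K\neq\emptyset$, each $h_j$ is a linear combination of the components of $\bar h$. So each component of $\Phi_\alpha\circ\iota$ is a linear combination, with constant coefficients, of those of $\Phi_{\alpha,\beta}$. For $z\in W_{\alpha,\beta}$ it follows that $\Phi_\alpha(\iota z)=0$ and that $\iota$ maps $\ker J_{\Phi_{\alpha,\beta}}(z)$ into $\ker J_{\Phi_\alpha}(\iota z)$. Thus $\delta_1(\Phi_{\alpha,\beta},z)\leq N_\alpha-r_\alpha$.

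(b) Let $z\in W_{\alpha,\beta}$. The map $\Phi_{\alpha,\beta}$ has the form \eqref{AB} with $u=(\lambda_\beta,\mu)$, $\deg A\leq d$, and $\deg B\leq d-1$. By \eqref{open}, $B$ is injective at $z$ and $p=|\beta|+\bar\ell\leq n$. The right-hand side of \eqref{thr} is therefore at most $2^n4^n(2d)^n=T$. Since the conditions \eqref{open} are open, Lemma~\ref{lem:lower} gives, for $t\geq T$,
$$\delta_t(\Phi_{\alpha,\beta},z)\leq\dim_z(\Phi_{\alpha,\beta}^{-1}(0))=\dim_z(W_{\alpha,\beta})\leq\dim(W_{\alpha,\beta}).$$
With \eqref{pieces} and (a), this proves the first equality. The second follows by taking the maximum over $\alpha$.

(c) The rank condition says that $D_T\leq0$. Apply (b) and (S1).
\end{proof}

\begin{example}\label{ex:1}
(i) Let $K=\R^n$ and $F(x)=(\|x\|^2,0,\dots,0)$. The only solution is $0$, and $J_F(0)=0$, so \eqref{Hieu} gives the bound $n$. The first deflation appends $2x_1,\dots,2x_n$, and hence $D_2=0$. Note that the complex zero set of $F$ has dimension $n-1$.

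(ii) Let $K=\{x\in\R^3:x_3^2\leq0\}$ and $F(x)=(x_1^2+x_2^2,0,1)$. Again $\Sol(K,F)=\{0\}$. The ACQ fails, and neither $\Phi_\emptyset$ nor $\Phi_{\{1\}}$ has a zero. Thus \eqref{Hieu} is false for $\alpha=\{1\}$. With $\bar h=x_3$, the only nonempty set $W_{\alpha,\beta}$ is $W_{\{1\},\emptyset}=\{(0,0,0,-1)\}$, and
$$\Phi_{\{1\},\emptyset}(x,\mu)=(x_1^2+x_2^2,\ 0,\ 1+\mu,\ x_3^2,\ x_3).$$
The Jacobian matrix has rank $2$ at this point, and its minors of order $3$ include $2x_1$ and $2x_2$ up to sign. So $D_1=2$ and $D_2=0$.
\end{example}

Low orders suffice for all but exceptional operators. To make this precise, let $\mathcal P_d$ be the space of polynomial maps $\R^n\to\R^n$ of degree at most $d\geq1$. In the next theorem, $K$ is fixed and the degrees of the $g_i$ are arbitrary. The proof counts jets in the manner of singularity theory \cite{Boardman,Tougeron}; the number in (a) is Boardman's codimension for the symbol $(k,\dots,k)$ of length $t$.

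\begin{theorem}\label{thm:codim}
Let $1\leq k\leq n$ and $1\leq t\leq d$.
\begin{enumerate}
\item[\rm(a)] The maps $F\in\mathcal P_d$ with $D_t\geq k$ lie in a semialgebraic set of codimension at least $k\binom{t+k}{k}-k$.
\item[\rm(b)] The maps $F\in\mathcal P_d$ with $\dim(\Sol(K,F))\geq k$ form a semialgebraic set of codimension at least $k\binom{d+k}{k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algebra $\mathcal A=\R[s_1,\dots,s_k]/(s_1,\dots,s_k)^{t+1}$ has dimension $\nu=\binom{t+k}{k}$. For $\beta\subset[m]$, put $G=(g_\beta,\bar h)$ and $p=|\beta|+\bar\ell$. Let $\Xi$ be the set of $\xi\in\mathcal A^n$ such that
$$\rank J_\xi(0)=k,\qquad\rank J_G(\xi(0))=p,\qquad G(\xi)=0\ \text{ in }\mathcal A^p.$$
The derivative of $\xi\mapsto G(\xi)$ is multiplication by $J_G(\xi)$. At points of $\Xi$ it is onto, since some minor of order $p$ is a unit of $\mathcal A$. So $\Xi$ is empty or a manifold of dimension $(n-p)\nu$. Put
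$$\Gamma_\beta=\{(\xi,\eta,F)\in\Xi\times\mathcal A^p\times\mathcal P_d:F(\xi)+\nabla G(\xi)\eta=0\ \text{ in }\mathcal A^n\}.$$
For $\xi\in\Xi$, the elements $\xi_i-\xi_i(0)$ generate the algebra $\mathcal A$, and any product of more than $t$ of them is zero. Since $t\leq d$, the linear map $F\mapsto F(\xi)$ from $\mathcal P_d$ to $\mathcal A^n$ is onto. By (S3),
$$\dim(\Gamma_\beta)\leq(n-p)\nu+p\nu+\dim(\mathcal P_d)-n\nu=\dim(\mathcal P_d).$$
Hence, by (S3), the maps $F$ over which some $\Gamma_\beta$ has a fiber of dimension at least $e$ form a semialgebraic set of codimension at least $e$.

(a) Suppose that $\delta_t(\Phi_{\alpha,\beta},z)\geq k$ for some $z\in W_{\alpha,\beta}$, and take $\gamma$ from Lemma~\ref{lem:germ}. Let $\sigma:\R^k\to\R^k$ be a polynomial map of degree at most $t$ with $\sigma(0)=0$ and $J_\sigma(0)$ invertible. By \eqref{imm} and \eqref{open}, the Taylor polynomial of order $t$ of $\gamma\circ\sigma$ at $0$ lies in the fiber of $\Gamma_\beta$ over $F$. It depends semialgebraically on $\sigma$. It also determines $\sigma$, because $\gamma$ has a local analytic left inverse. So the fiber has dimension at least $k(\nu-1)$.

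(b) The set in question is semialgebraic by (S3). Take $t=d$ and let $\dim(\Sol(K,F))\geq k$. By \eqref{pieces} and (S2), there is a Nash embedding $\gamma$ of $(-1,1)^k$ into some $W_{\alpha,\beta}$. Repeat the argument of (a), now allowing any $\sigma(0)\in(-1,1)^k$. The Taylor polynomial is still semialgebraic in $\sigma$, since $\gamma$ is Nash. It determines $\sigma(0)$, since $\gamma$ is injective, and then $\sigma$ as before. So the fiber has dimension at least $k\nu$.
\end{proof}

\begin{remark}
A formula like that of Theorem~\ref{thm:main}(b) holds for \emph{every} closed convex semialgebraic set $K$, with less explicit maps. By quantifier elimination, the set
$$\{(x,v):x\in K,\ \langle v,y-x\rangle\geq0\ \ \forall y\in K\}$$
is a finite union of sets $Q_i^{-1}(0)\cap O_i$. Here the $O_i$ are open and semialgebraic, and the $Q_i$ are polynomial maps of degree at most some $e=e(K)\geq1$. For $F\in\mathcal P_d$, put $P_i(x)=Q_i(x,F(x))$ and $W_i=\{x:P_i(x)=0,\ (x,F(x))\in O_i\}$. Then $\Sol(K,F)=\bigcup_iW_i$, and Lemmas~\ref{lem:upper} and~\ref{lem:lower} with $p=0$ give
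$$\dim(\Sol(K,F))=\max_i\max_{x\in W_i}\delta_t(P_i,x)\qquad\text{for all }t\geq(2ed)^n.$$
\end{remark}

\section{Polynomial complementarity problems}\label{sec:4}

For $K=\R^n_+$, problem \eqref{VI} asks for $x\geq0$ with $F(x)\geq0$ and $x^TF(x)=0$. Here the multipliers can be eliminated. For a solution $x$, put
$$\beta=\{i:x_i>0\},\qquad I=\{i:F_i(x)=0\}\supset\beta.$$
Let $\R^\beta\subset\R^n$ be the coordinate subspace indexed by $\beta$, and let $\Psi_{I,\beta}$ be the restriction of $F_I=(F_i)_{i\in I}$ to $\R^\beta$. We write $\delta_t(x):=\delta_t(\Psi_{I,\beta},x)$, which is $0$ if $\beta=\emptyset$. In particular,
$$\delta_1(x)=|\beta|-\rank\big(J_F(x)_{I\beta}\big)\leq|\beta|-\rank\big(J_F(x)_{\beta\beta}\big).$$
So the case $t=1$ of \eqref{pcp} below implies the bound by principal submatrices in \cite[Corollary 4.2]{Hieu}.

\begin{corollary}\label{cor:pcp}
{\rm(a)} For $F\in\mathcal P_d$ and $t\geq1$,
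\begin{equation}\label{pcp}
\dim(\Sol(\R^n_+,F))\leq\max\{\delta_t(x):x\in\Sol(\R^n_+,F)\},
\end{equation}
with equality whenever $2t\geq(2d-1)^n$.

{\rm(b)} For $1\leq k\leq n$, the set of $F\in\mathcal P_d$ with $\dim(\Sol(\R^n_+,F))\geq k$ has codimension exactly $k\binom{d+k}{k}$. In particular, the problems with infinitely many solutions have codimension $d+1$.
\end{corollary}

\begin{proof}
(a) The solutions with given index sets $\beta\subset I$ are the zeros of $\Psi_{I,\beta}$ with $x_i>0$ for $i\in\beta$ and $F_i(x)>0$ for $i\notin I$. They form an open semialgebraic subset of $\Psi_{I,\beta}^{-1}(0)$. Apply Lemma~\ref{lem:upper}, Lemma~\ref{lem:lower} with $p=0$, and (S1).

(b) The maps $F$ for which $F_1,\dots,F_k$ vanish on $\R^k\times\{0\}$ form a linear subspace of codimension $k\binom{d+k}{k}$. Let $\bar x=(1,\dots,1,0,\dots,0)$, with $k$ ones. The conditions $F_j(\bar x)>0$ for $j>k$ define a nonempty open subset of this subspace. For $F$ in that subset, all points of $\R^k\times\{0\}$ near $\bar x$ are solutions. So the codimension is at most $k\binom{d+k}{k}$, and Theorem~\ref{thm:codim}(b) gives equality.
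\end{proof}

The next example shows that an exponential order is unavoidable in Theorem~\ref{thm:main} and Corollary~\ref{cor:pcp}. It uses a chain of equations familiar from the study of \L ojasiewicz exponents; see \cite{Kollar}.

\begin{example}\label{ex:chain}
Let $d\geq2$, write $y_i=x_i-1$, and put
$$F_i(x)=y_{i+1}-y_i^d\quad(i<n),\qquad F_n(x)=y_n^d.$$
The equations $x_iF_i(x)=0$ leave finitely many values for $x_n$, then for $x_{n-1}$, and so on. Hence $\Sol(\R^n_+,F)$ is finite. It contains $z=(1,\dots,1)$, where both $\Phi_{\emptyset,\emptyset}$ and $\Psi_{[n],[n]}$ equal $F$.

Put $\nu=d^n$ and $\gamma(s)=z+(s,s^d,\dots,s^{d^{n-1}})$, so that $F(\gamma(s))=O(|s|^\nu)$. Suppose that $j<\nu$ and $F_z^{[j]}(\gamma(s))=O(|s|^{\nu+1-j})$, and let $J$ be the Jacobian matrix of $F_z^{[j]}$. Differentiation gives
$$J(\gamma(s))\gamma'(s)=O(|s|^{\nu-j}).$$
Hence $J(z)\gamma'(0)=0$. The gradients of $F_1,\dots,F_{n-1}$ are independent, so $\rank J(z)=n-1$. Since $\gamma_1'=1$, replacing the first column of $J(\gamma(s))$ by $J(\gamma(s))\gamma'(s)$ does not change its minors of order $n$. Therefore $F_z^{[j+1]}(\gamma(s))=O(|s|^{\nu-j})$.

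By induction, $\delta_t(F,z)=1$ for every $t<d^n$. Thus no bound of order less than $d^n$ is exact for this problem.
\end{example}

For monotone operators the order does not depend on $n$.

\begin{theorem}\label{thm:mono}
Let $F\in\mathcal P_d$ satisfy $\langle F(x)-F(y),x-y\rangle\geq0$ for all $x,y\in\R^n$. Then equality holds in \eqref{pcp} for every $t\geq d$.
\end{theorem}

\begin{proof}
Fix a solution $x$ with index sets $\beta\subset I$. Put $G(v)=F(x+v)-F(x)$, $M=J_F(x)$, and $q(v)=\langle G(v),v\rangle$. Consider the linear subspace
$$L=\{v\in\R^n:\langle G(y),v\rangle=-\langle Mv,y\rangle\ \ \forall y\in\R^n\}.$$

\emph{Step 1: translations along $L$.} Let $v\in L$. Differentiation in $y$ gives $J_G(y)^Tv=-Mv$. Taking $y=0$ shows that $\langle Mv,v\rangle=0$, so $v^TJ_G(y)v=0$ for all $y$. By monotonicity, $J_G(y)+J_G(y)^T$ is positive semidefinite, and hence it annihilates $v$. Thus $J_G(y)v=Mv$ for all $y$. Consequently,
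\begin{equation}\label{transl}
G(y+v)=G(y)+Mv,\qquad q(y+v)=q(y)\qquad(y\in\R^n,\ v\in L).
\end{equation}

\emph{Step 2: growth away from $L$.} Suppose that the polynomial $\varphi_v(s)=\langle G(sv),v\rangle$ vanishes identically. Monotonicity at the points $y$ and $sv$ gives
$$q(y)-s\langle G(y),v\rangle-\langle G(sv),y\rangle\geq0\qquad(s\in\R,\ y\in\R^n).$$
Taking for $y$ the coordinate vectors and their negatives shows that $G(sv)$ grows at most linearly in $s$. Hence $G(sv)=sMv$. The left-hand side is then affine in $s$, so its slope is zero. This means that $v\in L$.

Thus, for each unit vector $w\in L^\perp$, the polynomial $\varphi_w$ is nonzero. It is nondecreasing, has degree at most $d$, and vanishes at $0$. By compactness, the largest absolute value of its coefficients is bounded away from $0$ uniformly in $w$. Equivalence of norms on polynomials of degree at most $d$ gives $\kappa>0$ such that
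$$\varphi_w(r)=\max_{0\leq s\leq1}|\varphi_w(rs)|\geq\kappa r^d\qquad(0\leq r\leq1).$$
Since $q(rw)=r\varphi_w(r)$, we obtain from \eqref{transl}
\begin{equation}\label{grow}
q(v)\geq\kappa\dist(v,L)^{d+1}\qquad(\|v\|\leq1).
\end{equation}

\emph{Step 3: a family of solutions.} Let $t\geq d$ and $k=\delta_t(x)$. We must show that $\dim(\Sol(\R^n_+,F))\geq k$, and we may assume $k\geq1$. Lemma~\ref{lem:germ} gives an analytic map $v(s)\in\R^\beta$ with $v(0)=0$ and
$$F_I(x+v(s))=O(\|s\|^{t+1}),$$
such that the range $E\subset\R^\beta$ of $J_v(0)$ has dimension $k$. As $\beta\subset I$, we have $q(v(s))=O(\|s\|^{t+2})$. By \eqref{grow} and $t\geq d$, it follows that $\dist(v(s),L)=o(\|s\|)$, so $E\subset L$. Differentiating $F_I(x+v(s))$ at $0$ gives $(Mw)_I=0$ for $w\in E$. Now \eqref{transl} yields $F_I(x+w)=0$ for all $w\in E$. For small $w\in E$, the inequalities $(x+w)_i>0$ for $i\in\beta$ and $F_i(x+w)>0$ for $i\notin I$ also hold. So $x+w$ is a solution for all small $w\in E$.
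\end{proof}

For odd $d\geq3$, the order in Theorem~\ref{thm:mono} cannot be lowered: the case $n=1$ of Example~\ref{ex:chain} is the monotone map $F(x)=(x-1)^d$.

\end{document}
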